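# A Short Proof of the ½-Approximation for Fixed-Price Marketing with Concave Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller gives a good away to some buyers and offers it to the others at a single price, after which sales spread through a network. Mirrokni, Roch and Sundararajan gave a randomized ½-approximation for the expected revenue when influence is concave and the inherent valuations are independent, with non-decreasing densities on the interval of allowed prices. Their analysis rests on the Mossel–Roch submodularity theorem. We give a self-contained proof in which that theorem is replaced by one short induction: delete a buyer, integrate out her valuation, and telescope.

## 1 Introduction

A free sample costs the seller one sale, but it can make the good more valuable to the recipient's friends, and then to their friends. Mirrokni, Roch and Sundararajan [9] asked how to choose the recipients together with one price for everybody else. Their algorithm tries each price on a fine grid and chooses the recipients by unconstrained submodular maximization.

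The hard part of the analysis is to show that expected revenue is submodular in the set of recipients. This is false for a fixed realization of the valuations, so some averaging is essential. In [9] the sales process is mapped to the general threshold model of Kempe, Kleinberg and Tardos [7,8], and the theorem of Mossel and Roch [10] is then invoked.

**Our Results.** We reprove the approximation theorem of [9] (Theorem 1 below) for concave influence and independent inherent valuations with non-decreasing densities on $(0,1)$. This includes the uniform case and the extension in Remark 1 of [9]. The proof uses no outside result.

The new step is Lemma 1. Suppose that an additional gift wins over a buyer $t$. We delete $t$ from the market and charge the probability of this event to the buyers who are won over without her. Each charge is a marginal of a submodular function, so it shrinks as the original set of recipients grows. Keeping the accumulated charges in the induction hypothesis lets us repeat the step. The argument needs no coupling, no conditional law of the valuations and no record of the order of sales.

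The rest is elementary. Revenue is the price times the number of owners, minus a linear term, which replaces Lemma 2 of [9]. Rounding the price *down* replaces the continuity estimate in Proposition 2 of [9]. The analysis in [9] leaves a lower-order loss from rounding and sampling implicit. A final, separate calculation shows that on a fine enough grid the ratio is at least ½ with no loss.

**More Related Work.** The closest results to Lemma 1 are the proofs of submodularity for the general threshold model. Mossel and Roch [10] couple four processes over three phases. They reveal the thresholds gradually and reflect them in the last phase. Wu et al. [12] published a simplified proof; we have seen only its abstract and so cannot compare details. Chen et al. [4] treated acyclic networks by induction over layers, also for higher-order differences. Chen [3] recently extended their result to all networks. His proof passes by Möbius inversion to signed weights on triggering sets, shows that these reproduce the process, and partitions a reachability event by a decision tree. Our induction gives only the second-order statement, and needs none of these constructions.

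Several ingredients are borrowed. Letting one cascade finish before adding a further gift goes back to [8]. Unrolled, our induction is a sum over self-avoiding paths, and such sums are known for the *linear* threshold model [5,7,11]. Giving the good away before selling it was studied in [6], and the concavity calculation in (1) is from [9]. Proposition 2 is the double greedy analysis of Buchbinder et al. [2] with sampling errors carried along. Its robustness to such errors is known [1, Lemma 4.4], and we include the proof for completeness.

## 2 Model

The buyers are $V=\{1,\dots,n\}$, and the good costs nothing to produce. As in [9], prices and inherent valuations are scaled to lie in $[0,1]$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$.

**Externality Model.** When the set of owners is $S$, buyer $i$ values the good at
$$v_i(S)=\omega_i+f_i\Big(\sum_{j\in S}w_{ij}\Big).$$
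Here $f_i:\mathbb R_+\to\mathbb R_+$ is concave and non-decreasing, with $f_i(0)=0$. The weights $w_{ij}\ge0$ have an arbitrary distribution, with $w_{ii}=0$. The inherent valuations $\omega_i\in[0,1]$ are independent of each other and of the weights, and each has a non-decreasing density on $(0,1)$. The distribution function $G_i$ of $\omega_i$ is therefore continuous and convex on $(-\infty,1]$. In particular $G_i(x)\le x$ on $[0,1]$. The seller can sample these distributions and evaluate the $f_i$, but does not see the realization.

**Fixed-Price Marketing.** The seller gives the good to a set $A$ and posts a price $p\in[0,1]$. Call buyer $i$ *willing at $S$* if $v_i(S)\ge p$. A buyer who is willing at $S$ is willing at every superset of $S$. Willing non-owners buy until none is left, so the final set of owners $C(A)$ is the smallest superset of $A$ that contains every buyer willing at it. The expected revenue is
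$$Y_p(A)=p\,\big(\mathbb E|C(A)|-|A|\big),$$
and $\mathrm{OPT}=\sup_{A,p}Y_p(A)$. Each buyer has $\omega_i\ge\frac12$ with probability at least $\frac12$, so $\mathrm{OPT}\ge Y_{1/2}(\emptyset)\ge n/4$.

## 3 Approximation Algorithm

The following is the algorithm of [9], with the subroutine of [2] written out. Fix $0<\epsilon\le1/n$. Each value of $Y_p$ that the algorithm needs is estimated by averaging $m=\lceil n^2\epsilon^{-6}\rceil$ fresh simulations. Revenue lies in $[0,n]$, so each estimate has mean absolute error at most $n/\sqrt m\le\epsilon^3$.

1. For each grid price $p\in\{0,\epsilon,2\epsilon,\dots\}\cap[0,1]$, start with $P=\emptyset$ and $Q=V$. For $i=1,\dots,n$:
   - Compute estimates $\hat\alpha,\hat\beta$ of $\alpha=Y_p(P+i)-Y_p(P)$ and $\beta=Y_p(Q-i)-Y_p(Q)$.
   - Let $r=\hat\alpha^+/(\hat\alpha^++\hat\beta^+)$, where $x^+=\max\{x,0\}$ and $r=1$ if the denominator vanishes. With probability $r$ add $i$ to $P$. Otherwise delete $i$ from $Q$.

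   At the end $P=Q$. Call this set $A_p$.
2. Estimate $Y_p(A_p)$ for each grid price, and output the pair $(A_p,p)$ with the largest estimate.

The running time is polynomial in $n$ and $1/\epsilon$. Let $\mathrm{ALG}$ be the expected revenue of the output.

**Theorem 1 (Approximation).** *In the model of Section 2, $\mathrm{ALG}\ge(\frac12-28\epsilon)\,\mathrm{OPT}$. If $\epsilon\le1/(1000n)$, then $\mathrm{ALG}\ge\frac12\mathrm{OPT}$.*

*Remark 1.* In [9], $\epsilon=o(1/n)$. The first bound is the guarantee obtained there, with its lower-order term made explicit. The second is an addition, which we prove at the end of the section. We do not need the densities to be positive, differentiable or bounded.

*Proof (of the first bound).* We use two propositions, proved below.

**Proposition 1 (Submodularity).** *For each $p\in[0,1]$, the function $Y_p$ is non-negative and submodular.*

**Proposition 2 (Double greedy).** *For each grid price $p$ and each $B\subseteq V$,*
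$$\mathbb E\,Y_p(A_p)\ge\tfrac12Y_p(B)+\tfrac14Y_p(\emptyset)-4n\epsilon^3 .$$

Compared with any fixed grid price, Step 2 loses at most the sum of the absolute errors of its estimates. This sum has mean at most $(1+1/\epsilon)\epsilon^3$. Since $n\le1/\epsilon$, we get, for every grid price $p$ and every $B$,
$$\mathrm{ALG}\ge\tfrac12Y_p(B)+\tfrac14Y_p(\emptyset)-6\epsilon^2.\tag{$*$}$$

Take any strategy $(B,p_*)$, and let $N\le n$ be its expected number of paying buyers. Lowering the price can only enlarge $C(B)$, so $Y_p(B)\ge pN$ for all $p\le p_*$. Rounding $p_*$ down to the grid gives $Y_p(B)\ge p_*N-\epsilon n$. Hence $\mathrm{ALG}\ge\frac12\mathrm{OPT}-7\epsilon n$, and $n\le4\,\mathrm{OPT}$ finishes the proof. ∎

*Proof (of Proposition 1).* Non-negativity is clear. Averaging preserves submodularity, so we may fix the weights. The probability that $i$ is willing at $S$ is then
$$F_i(S)=\varphi_i\Big(\sum_{j\in S}w_{ij}\Big),\qquad\text{where }\ \varphi_i(x)=1-G_i\big(p-f_i(x)\big).\tag{1}$$
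The function $p-f_i$ is convex, non-increasing and at most $1$, so $\varphi_i$ is concave and non-decreasing. Therefore
$$\partial_uF_i(S):=F_i(S+u)-F_i(S)$$
is non-negative and non-increasing in $S$.

For $W\subseteq V$, let $C_W(X)$ be the final set of owners when $X$ receives the good for free and only members of $W$ may buy. This set grows with $X$ and depends only on the $\omega_i$ with $i\in W$. For $t\in W$, letting the other buyers go first shows that
$$C_W(X)=\begin{cases}C_{W-t}(X+t)&\text{if $t$ is willing at }C_{W-t}(X),\\ C_{W-t}(X)&\text{otherwise.}\end{cases}\tag{2}$$

Fix a buyer $b$. Given $W$ and $A$, put
$$K=C_W(A),\qquad L_Z=C_W\big((A+b)\cup Z\big)\ \ (Z\subseteq V),\qquad L=L_\emptyset .$$
Thus $L\setminus K$ is the set of owners gained by an additional gift to $b$. A *charge* is a deterministic non-negative function $\psi$ of a tuple of sets $(K,(L_Z)_{Z\subseteq V})$ that is non-increasing in each set.

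**Lemma 1.** *For every $W\subseteq V$, every $t\in V$ and every charge $\psi$, the quantity*
$$\mathbb E\big[\mathbf 1\{t\in L\setminus K\}\,\psi\big(K,(L_Z)_Z\big)\big]$$
*is non-increasing in $A$.*

*Proof.* We use induction on $|W|$. If $t=b$, the integrand is $\mathbf 1\{b\notin K\}\,\psi$, which is non-increasing in $A$ for every realization. If $t\ne b$ and $t\notin W$, the integrand is zero. These two cases cover $W=\emptyset$.

Now let $t\in W-b$, and let $K',L'_Z,L'$ be the corresponding sets for $W-t$. They do not depend on $\omega_t$. By (2), $t\in L\setminus K$ exactly when $t\notin A$ and $t$ is willing at $L'$ but not at $K'$. In that event $t$ is willing at every $L'_Z\supseteq L'$, so (2) also gives
$$K=K'\qquad\text{and}\qquad L_Z=L'_{Z+t}\ \text{ for all }Z.$$
Integrating out $\omega_t$, the quantity in the lemma becomes
$$\mathbf 1\{t\notin A\}\;\mathbb E\Big[\big(F_t(L')-F_t(K')\big)\,\psi\big(K',(L'_{Z+t})_Z\big)\Big].$$
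Telescope the difference by adding the elements of $L'\setminus K'$ to $K'$ in increasing order. The result is
$$\mathbf 1\{t\notin A\}\sum_{u\in V}\mathbb E\Big[\mathbf 1\{u\in L'\setminus K'\}\;\underbrace{\partial_uF_t\big(K'\cup\{j\in L':j<u\}\big)\;\psi\big(K',(L'_{Z+t})_Z\big)}_{\psi_u(K',\,(L'_Z)_Z)}\Big].$$
Each $\psi_u$ is a product of two charges, and hence a charge. By the induction hypothesis for $W-t$, every summand is non-increasing in $A$. So is $\mathbf 1\{t\notin A\}$, and all these quantities are non-negative. ∎

Take $W=V$ and $\psi=1$. For $A\subseteq V-b$,
$$Y_p(A+b)-Y_p(A)=p\Big(\sum_{t\in V}\mathbb P[t\in L\setminus K]-1\Big),$$
which is non-increasing in $A$ by Lemma 1. This proves Proposition 1. ∎

*Remark 2.* The lemma uses only that willingness is monotone in $S$ and independent across buyers, and that each $F_i$ is submodular. For a monotone submodular $g$, we may telescope $g(L)-g(K)$ in the same way and apply the lemma to each term. This shows that $A\mapsto\mathbb E\,g(C(A))$ is submodular, which recovers the theorem of [10] in full.

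*Proof (of Proposition 2, following [2]).* Let $O=(B\cup P)\cap Q$, so that $P\subseteq O\subseteq Q$, and let
$$\Phi=Y_p(P)+Y_p(Q)+2Y_p(O).$$
Initially $\Phi=Y_p(\emptyset)+2Y_p(B)$, and finally $\Phi=4Y_p(A_p)$. It suffices to show that each step lowers $\Phi$ by at most $16\epsilon^3$ in expectation.

Condition on the past and on the estimates at step $i$, and put $e=|\hat\alpha-\alpha|+|\hat\beta-\beta|$. Submodularity gives three facts:

- $\alpha+\beta\ge0$.
- If $i\in O$, only deleting $i$ changes $O$, and this lowers $Y_p(O)$ by at most $\alpha$.
- If $i\notin O$, only adding $i$ changes $O$, and this lowers $Y_p(O)$ by at most $\beta$.

So the expected change in $\Phi$ is at least
$$\Gamma(\alpha,\beta):=r\alpha+(1-r)\beta-2\max\{(1-r)\alpha,\;r\beta\}\ \ge\ \Gamma(\hat\alpha,\hat\beta)-3e,$$
where $r$ is held fixed. If both estimates are positive, then $\Gamma(\hat\alpha,\hat\beta)=(\hat\alpha-\hat\beta)^2/(\hat\alpha+\hat\beta)\ge0$. If exactly one is positive, $\Gamma(\hat\alpha,\hat\beta)$ equals that estimate. If neither is, then $\Gamma(\hat\alpha,\hat\beta)=\hat\alpha\ge\hat\alpha+\hat\beta\ge-e$. In all cases the expected change is at least $-4e$, and $\mathbb E\,e\le4\epsilon^3$. ∎

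**Removing the Lower-Order Loss.** For the second bound of Theorem 1, we show that the unused term $\frac14Y_p(\emptyset)$ in $(*)$ pays for the errors. Let $\epsilon\le1/(1000n)$. Since $Y_{1/2}(\emptyset)\ge n/4$, it suffices to prove $\mathrm{ALG}\ge\frac12p_*N$ for strategies $(B,p_*)$ with revenue $p_*N\ge n/4$.

Let $p$ be the largest grid price not exceeding $\min\{p_*,\,1-\frac1{8n}\}$, and let $q=1-p$. By $(*)$ and $Y_p(B)\ge pN$,
$$\mathrm{ALG}-\tfrac12p_*N\ge\tfrac14D-6\epsilon^2,\qquad\text{where }\ D=Y_p(\emptyset)-2(p_*-p)N.$$
It is therefore enough to show that $D\ge\epsilon$.

Fix the weights, and consider price $p$ with no gifts. All members of $T=\{j:\omega_j\ge p\}$ buy, and each $j$ lies in $T$ with probability $F_j(\emptyset)\ge q$. The sum $x_i=\sum_{j\in T}w_{ij}$ is independent of $\omega_i$ and has mean at least $q\sum_jw_{ij}$. Since $\varphi_i$ is non-decreasing and lies above its chord on $[0,\sum_jw_{ij}]$, buyer $i$ buys with probability at least
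$$\mathbb E\,\varphi_i(x_i)\ge pF_i(\emptyset)+qF_i(V)\ge pq+qF_i(V).$$
Anyone who pays under $(B,p_*)$ is willing at $V$ when the price is $p$. Summing over $i$ and averaging over the weights therefore gives
$$Y_p(\emptyset)\ge pq\,(pn+N).$$

If $p_*\le1-\frac1{8n}$, then $p_*-p\le\epsilon$ and $qn\ge\frac18$. Also $p\ge\frac15$, because $p_*\ge\frac14$. Hence
$$D\ge p^2qn-2\epsilon n\ge\tfrac1{200}-\tfrac1{500}\ge\epsilon.$$

Otherwise $\frac1{8n}\le q\le\frac1{4n}$ and $p_*-p\le q$. If $B\ne\emptyset$, then $N\le n-1$, and
$$D\ge q\big(p^2n-(1+q)N\big)\ge q(1-3qn)\ge\tfrac1{32n}\ge\epsilon.$$
If $B=\emptyset$, then $Y_p(\emptyset)\ge pN$, and $D\ge(1-3q)N\ge\frac1{16}\ge\epsilon$. This completes the proof of Theorem 1. ∎
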